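\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage[colorlinks, citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ov}{\overline}
\DeclareMathOperator{\Range}{Range}
\DeclareMathOperator{\Span}{Span}

\begin{document}

\title[A short proof for adaptive stochastic extended methods]
{On a short convergence proof for adaptive stochastic extended iterative methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zeng, Han, Su, and Xie showed that their stochastic extended iterative method with adaptive heavy ball momentum (HBM) converges $R$-linearly in expectation to the minimum norm least-squares solution of an arbitrary linear system. We give a short, self-contained proof of this theorem. Each update is an orthogonal projection, and we compare it with a gradient step whose step-size is not adaptive. One elementary inequality, valid for every sample, then controls both sequences of iterates. The proof gives the same convergence factor and a constant that is never larger and can be smaller by an arbitrary factor. It does not need a finite sampling space. We also give a short proof of the companion theorem on adaptive step-sizes without momentum.
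\end{abstract}

\maketitle

\section{Introduction}

Given a nonzero matrix $A\in\mathbb{R}^{m\times n}$ and a vector $b\in\mathbb{R}^m$, we seek $A^\dagger b$, the solution of smallest Euclidean norm of the problem
\[
\min_{x\in\mathbb{R}^n}\|Ax-b\|^2 .
\]
Nothing is assumed about the rank of $A$ or the consistency of $Ax=b$. The randomized Kaczmarz method \cite{SV} finds $A^\dagger b$ for consistent systems. The randomized extended Kaczmarz (REK) method \cite{ZF} covers the general case by alternating a step for $A^\top z=0$ with a step for $Ax=b-z$.

Zeng, Han, Su, and Xie \cite{ZHSX} combined this alternation with general sampling matrices and with heavy ball momentum (HBM) \cite{Polyak}. All their parameters are computed from the iterates. Their main theorem \cite[Theorem 4.1]{ZHSX} is an explicit $R$-linear bound on the mean squared error.

The proof in \cite{ZHSX} compares the momentum step with the adaptive step without momentum. It therefore rests on the analysis of that second method, where the adaptive step-size is bounded from both sides and the samples with zero sketched residual are handled separately. The upper bound on the step-size involves the worst condition number of a sampled matrix, which is why one sampling space is assumed to be finite. The passage to momentum then splits each sampling space into three events.

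We observe that the momentum step can be compared just as well with \emph{any} step along the stochastic gradient. We choose the step-size $1/\|A^\top S\|^2$, where $S$ is the sampling matrix. With this choice, none of the work just described is needed.

\subsection{Our contributions}

\begin{itemize}
\item[1.] We prove \cite[Theorem 4.1]{ZHSX} from a single inequality, Lemma \ref{lem:key}, whose proof takes two displayed lines. We estimate no adaptive parameter, partition no sampling space, and use no result on the method without momentum.
\item[2.] The resulting Theorem \ref{thm:main} is stronger than the original. Its constant does not involve the condition numbers of the sampled matrices, and both sampling spaces may be infinite.
\item[3.] By a separate short computation we recover \cite[Theorem 3.4]{ZHSX}, on the method without momentum, for all relaxation parameters. We also obtain a version of it for infinite sampling spaces.
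\end{itemize}

\subsection{Related work}

\subsubsection{Extended Kaczmarz methods}
Splitting the new error into two orthogonal parts, one inherited from $x^k$ and one caused by the inexact right-hand side, is the standard way to analyze REK \cite{ZF,Du}. Averaged block versions of REK are due to Du, Si, and Sun \cite{DSS}. Adaptive step-sizes for averaged blocks were studied by Necoara \cite{Necoara} for consistent systems. Wu, Liu, Wang, and Zuo \cite{WLWZ} studied them for the extended method, again using the orthogonal splitting.

For the block method with step-size $1/\|A^\top S\|^2$, Sch\"opfer, Lorenz, Tondji, and Winkler proved a one-step estimate in which the cross terms cancel \cite[inequality (23)]{SLTW}. Our inequality \eqref{eq:fixed} is its Euclidean case. They also pointed out that an adaptive step-size in the $x$-update would, in their argument, require an upper bound on that step-size \cite[Remark 4.3]{SLTW}.

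\subsubsection{Adaptive momentum}
For consistent systems, error-minimizing HBM parameters were proposed in \cite{ASHBM}. The idea was carried over to Bregman distances in \cite{LW} and to larger search spaces in \cite{SHX}. The algorithms studied below, their interpretation as projections, and the auxiliary vector $h^k$ all come from \cite{ZHSX}. Later extended methods use adaptive relaxation \cite{DXYY}, constant Nesterov momentum \cite{BLXLW}, or past directions in the $z$-update only \cite{XLN}. These are different iterations, and the only earlier proof of \cite[Theorem 4.1]{ZHSX} that we know is the original one.

That proof is also the closest to ours. It already contains the splitting \eqref{eq:split}, with the adaptive step as the comparison point. What we add is the change of comparison point, which lets the estimate of \cite{SLTW} replace the whole analysis of the adaptive step-size.

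\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean and the spectral norm, and $\|v\|_B^2:=v^\top Bv$ for a symmetric matrix $B\succeq0$. The symbols $\sigma_{\min}$ and $\lambda_{\min}$ refer to the smallest \emph{nonzero} singular value and eigenvalue, and $\lambda_{\max}$ to the largest eigenvalue. A quotient with zero denominator is read as zero.

\subsection{Organization}
Section \ref{sec:errors} rewrites the iteration in terms of its errors and reduces convergence to one-step estimates. Sections \ref{sec:step} and \ref{sec:hbm} treat the methods without and with momentum, and Section \ref{sec:end} gives closing comments. The two theorems are proved in the appendix. The proof of the main theorem consists of Lemmas \ref{lem:rate}, \ref{lem:proj}, and \ref{lem:key}, and does not use Section \ref{sec:step}.

\section{Reformulation of the iteration in terms of its errors}
\label{sec:errors}

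Let $S$ and $T$ be random matrices with $m$ and $n$ rows, taking values in sampling spaces $\Omega$ and $\ov\Omega$. Let $T_0,S_0,T_1,S_1,\dots$ be mutually independent copies of them. Put
\[
H:=\E\left[\frac{SS^\top}{\|A^\top S\|^2}\right],\quad
\ov H:=\E\left[\frac{TT^\top}{\|AT\|^2}\right],\quad
\nu:=\sigma_{\min}^2(H^{\frac12}A),\quad
\ov\nu:=\sigma_{\min}^2(\ov H^{\frac12}A^\top).
\]

\begin{assumption}\label{ass}
The matrices $\E[SS^\top]$ and $\E[TT^\top]$ are positive definite, and the expectations defining $H$ and $\ov H$ are finite.
\end{assumption}

This is \cite[Assumption 2.1]{ZHSX} without the requirement that $\Omega$ be finite. The existence of $H$ and $\ov H$ is implicit there, since both occur in the statements of the theorems.

Fix $z^{-1}=z^0\in b+\Range(A)$ and $x^{-1}=x^0\in\Range(A^\top)$. Both methods of \cite{ZHSX} have the form
\begin{equation}\label{eq:scheme}
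\begin{aligned}
z^{k+1}&=z^k-\mu_kp^k+\omega_k(z^k-z^{k-1}),\\
x^{k+1}&=x^k-\alpha_kq^k+\beta_k(x^k-x^{k-1}),
\end{aligned}
\end{equation}
with the sketched residuals and stochastic gradients
\[
\ov u^k:=T_k^\top A^\top z^k,\quad p^k:=AT_k\ov u^k,\qquad
u^k:=S_k^\top(Ax^k-b+z^{k+1}),\quad q^k:=A^\top S_ku^k .
\]
The parameters $\mu_k,\omega_k$ are functions of $T_0,\dots,T_k$, and $\alpha_k,\beta_k$ are functions of $T_0,S_0,\dots,T_k,S_k$.

\subsection{Errors and normalized sampled matrices}
Let $z^*:=b-AA^\dagger b$, the projection of $b$ onto $\Range(A)^\perp$. Define
\begin{gather*}
e^k:=x^k-A^\dagger b,\qquad r^k:=z^k-z^*,\qquad w^k:=-A^\dagger r^k,\\
B_k:=\frac{A^\top S_kS_k^\top A}{\|A^\top S_k\|^2},\qquad
\ov B_k:=\frac{AT_kT_k^\top A^\top}{\|AT_k\|^2}.
\end{gather*}
Then $0\preceq B_k\preceq I$ and $0\preceq \ov B_k\preceq I$. By \eqref{eq:scheme}, $e^k\in\Range(A^\top)$ and $r^k\in\Range(A)$ for all $k$. In particular $Aw^k=-r^k$, so $Ax^k-b+z^{k+1}=A(e^k-w^{k+1})$. Since also $A^\top z^k=A^\top r^k$, we obtain
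\begin{equation}\label{eq:grad}
\begin{aligned}
p^k&=\|AT_k\|^2\,\ov B_kr^k, &\qquad \langle p^k,r^k\rangle&=\|\ov u^k\|^2,\\
q^k&=\|A^\top S_k\|^2\,B_k(e^k-w^{k+1}), & \langle q^k,e^k-w^{k+1}\rangle&=\|u^k\|^2 .
\end{aligned}
\end{equation}
It follows that $p^k=0$ exactly when $\ov u^k=0$, and $q^k=0$ exactly when $u^k=0$. Our convention on quotients will therefore reproduce the zero step-sizes prescribed in \cite{ZHSX}.

\subsection{From one step to many}
The next lemma is the usual averaging and summation argument. It is the only place where probability enters the proofs.

\begin{lemma}\label{lem:rate}
Let Assumption \ref{ass} hold, and let $\ov c,c\in(0,1]$ and $d,d'\geq0$. Suppose that for all $k\geq0$,
\begin{align}
\|r^{k+1}\|^2&\leq\|r^k\|^2-\ov c\,\|r^k\|_{\ov B_k}^2,\label{eq:onez}\\
\|e^{k+1}\|^2&\leq\|e^k\|^2-c\,\|e^k\|_{B_k}^2+d\,\|w^{k+1}\|_{B_k}^2+d'\|w^{k+1}\|^2.\label{eq:onex}
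\end{align}
Set $\rho_z:=1-\ov c\,\ov\nu$, $\rho_x:=1-c\nu$, $\rho:=\max\{\rho_x,\rho_z\}$, and $C:=d\lambda_{\max}(H)+d'/\sigma_{\min}^2(A)$. Then $\rho_x,\rho_z\in[0,1)$, and for $k\geq1$,
\begin{align}
\E\|e^k\|^2
&\leq\rho_x^k\|e^0\|^2+C\|r^0\|^2\sum_{i=1}^k\rho_x^{k-i}\rho_z^i\label{eq:sum}\\
&\leq\rho^k\left(\|e^0\|^2+\frac{C\,\|r^0\|^2}{\max\{|1-\rho_x/\rho_z|,\,1/k\}}\right).\label{eq:closed}
\end{align}
\end{lemma}

\begin{proof}
We have $\E B_k=A^\top HA\preceq I$. If $\E\|v\|_{B_k}^2=0$ for a fixed $v$, then $S^\top Av=0$ almost surely, and so $Av=0$ because $\E[SS^\top]\succ0$. Thus $A^\top HA$ and $A$ have the same null space. Hence $\nu\in(0,1]$ and $\|Av\|_H^2\geq\nu\|v\|^2$ on $\Range(A^\top)$. Since $S_k$ is independent of $(e^k,w^{k+1})$,
\[
\E\|e^k\|_{B_k}^2\geq\nu\,\E\|e^k\|^2,\qquad
\E\|w^{k+1}\|_{B_k}^2=\E\|r^{k+1}\|_H^2\leq\lambda_{\max}(H)\,\E\|r^{k+1}\|^2 .
\]
In the same way, $\ov\nu\in(0,1]$ and $\E\|r^k\|_{\ov B_k}^2\geq\ov\nu\,\E\|r^k\|^2$. Moreover, $\|w^{k+1}\|\leq\|r^{k+1}\|/\sigma_{\min}(A)$. Taking expectations in \eqref{eq:onez} and \eqref{eq:onex} therefore gives
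\[
\E\|r^{k+1}\|^2\leq\rho_z\E\|r^k\|^2,\qquad
\E\|e^{k+1}\|^2\leq\rho_x\E\|e^k\|^2+C\,\E\|r^{k+1}\|^2,
\]
and \eqref{eq:sum} follows by induction. Let $\Sigma$ be the sum in \eqref{eq:sum}. It vanishes if $\rho_z=0$. Otherwise, telescoping gives $|1-\rho_x/\rho_z|\,\Sigma=|\rho_z^k-\rho_x^k|\leq\rho^k$. Together with $\Sigma/k\leq\rho^k$, this proves \eqref{eq:closed}.
\end{proof}

\section{The method with adaptive step-sizes}
\label{sec:step}

For relaxation parameters $\eta,\zeta\in(0,2)$, Algorithm 1 of \cite{ZHSX} is the scheme \eqref{eq:scheme} with
\begin{equation}\label{eq:alg1}
\mu_k=(2-\eta)\frac{\|\ov u^k\|^2}{\|p^k\|^2},\qquad
\alpha_k=(2-\zeta)\frac{\|u^k\|^2}{\|q^k\|^2},\qquad
\omega_k=\beta_k=0 .
\end{equation}

\subsection{Convergence analysis}
For $\epsilon>0$ let
\[
c_{\zeta,\epsilon}:=(2-\zeta)\bigl(\zeta-\epsilon|1-\zeta|\bigr),\qquad
d_{\zeta,\epsilon}:=(2-\zeta)\bigl(2-\zeta+\epsilon^{-1}|1-\zeta|\bigr).
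\]
The conditioning of the sampled matrices is measured by
\[
\Lambda_{\min}:=\inf_{S\in\Omega,\ A^\top S\neq0}\lambda_{\min}\left(\frac{A^\top SS^\top A}{\|A^\top S\|^2}\right)\in[0,1],
\]
which is positive when $\Omega$ is finite.

\begin{theorem}\label{thm:step}
Let Assumption \ref{ass} hold, and let $\epsilon>0$ satisfy $\epsilon|1-\zeta|<\zeta$. Then the iterates \eqref{eq:scheme}, \eqref{eq:alg1} obey \eqref{eq:sum} and \eqref{eq:closed} with $\rho_z=1-\eta(2-\eta)\ov\nu$, $\rho_x=1-c_{\zeta,\epsilon}\nu$, and either of the following constants:
\begin{itemize}
\item[(i)] $C=d_{\zeta,\epsilon}\lambda_{\max}(H)/\Lambda_{\min}$, provided that $\Lambda_{\min}>0$;
\item[(ii)] $C=d_{\zeta,\epsilon}\lambda_{\max}(H)+(2-\zeta)/\bigl(\zeta\sigma_{\min}^2(A)\bigr)$.
\end{itemize}
\end{theorem}

\begin{remark}
Part (i) contains \cite[Theorem 3.4]{ZHSX}. The constants $c_{\zeta,\epsilon}$ and $d_{\zeta,\epsilon}$ are the ones defined there separately for $\zeta<1$ and $\zeta\geq1$. Both parameter ranges allowed there, namely $\zeta\leq\frac12$ with $\epsilon<\zeta/(1-\zeta)$ and $\zeta>\frac12$ with $\epsilon\leq1$, satisfy $\epsilon|1-\zeta|<\zeta$.
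\end{remark}

\section{The method with adaptive HBM}
\label{sec:hbm}

\subsection{Updating the parameters}
The two stages of Algorithm 2 of \cite{ZHSX} use the same rule. For vectors $g,y$ and scalars $s,t$, let $\Delta:=\|g\|^2\|y\|^2-\langle g,y\rangle^2$ and
\[
\Phi(g,y,s,t):=
\begin{cases}
\left(\dfrac{s\|y\|^2-t\langle g,y\rangle}{\Delta},\ \dfrac{s\langle g,y\rangle-t\|g\|^2}{\Delta}\right), & \Delta\neq0,\\[2.5ex]
\left(s/\|g\|^2,\ 0\right), & \Delta=0.
\end{cases}
\]
The algorithm is the scheme \eqref{eq:scheme} with $h^0=0$ and
\begin{equation}\label{eq:alg2}
\begin{aligned}
(\mu_k,\omega_k)&=\Phi\bigl(p^k,\ z^k-z^{k-1},\ \|\ov u^k\|^2,\ 0\bigr),\\
(\alpha_k,\beta_k)&=\Phi\bigl(q^k,\ x^k-x^{k-1},\ \|u^k\|^2,\ \langle h^k,z^{k+1}-z^k\rangle\bigr),\\
h^{k+1}&=-\alpha_kS_ku^k+\beta_kh^k .
\end{aligned}
\end{equation}
At $k=0$ this is a step of \eqref{eq:alg1} with $\eta=\zeta=1$, as in \cite{ZHSX}. The last line ensures that $x^k-x^{k-1}=A^\top h^k$ for all $k$.

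These formulas were designed in \cite{ASHBM,ZHSX} to produce orthogonal projections. We verify this to keep the proof self-contained.

\begin{lemma}\label{lem:proj}
For every $k\geq0$ there are orthogonal projectors $\ov P_k$ and $P_k$, with $p^k\in\Range(\ov P_k)$ and $q^k\in\Range(P_k)$, such that
\[
r^{k+1}=r^k-\ov P_kr^k,\qquad e^{k+1}=e^k-P_k(e^k-w^{k+1}).
\]
\end{lemma}

\begin{proof}
For any vector $v$, let $(\alpha,\beta)=\Phi(g,y,\langle g,v\rangle,\langle y,v\rangle)$. If $\Delta\neq0$, this is Cramer's rule for the equations $v-(\alpha g-\beta y)\perp g,y$, so $\alpha g-\beta y$ is the projection of $v$ onto $\Span\{g,y\}$. If $\Delta=0$, it is the projection of $v$ onto $\Span\{g\}$.

We apply this with $v=r^k$ and with $v=e^k-w^{k+1}$. The third arguments of $\Phi$ in \eqref{eq:alg2} have the required form by \eqref{eq:grad}. For the fourth arguments we use induction. We have $z^k-z^{k-1}\perp r^k$ and $x^k-x^{k-1}\perp e^k-w^k$, trivially for $k=0$ and by the lemma at step $k-1$ otherwise. The first relation is what the $z$-update needs. The second gives
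\[
\langle x^k-x^{k-1},e^k-w^{k+1}\rangle=\langle A^\top h^k,w^k-w^{k+1}\rangle=\langle h^k,z^{k+1}-z^k\rangle.\qedhere
\]
\end{proof}

\subsection{Convergence analysis}
Let
\[
\hat\rho_z:=1-\ov\nu,\qquad \hat\rho_x:=1-\nu,\qquad \hat\rho:=\max\{\hat\rho_x,\hat\rho_z\},\qquad
\gamma_0:=\lambda_{\max}(H)+\frac1{\sigma_{\min}^2(A)} .
\]

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold. Then $\hat\rho<1$, and for all $k\geq1$ the iterates \eqref{eq:scheme}, \eqref{eq:alg2} satisfy
\[
\E\|x^k-A^\dagger b\|^2\leq\hat\rho^{\,k}\left(\|x^0-A^\dagger b\|^2+\frac{\gamma_0}{\max\{|1-\hat\rho_x/\hat\rho_z|,\,1/k\}}\,\|z^0-z^*\|^2\right).
\]
They also satisfy \eqref{eq:sum} with $(\rho_x,\rho_z,C)=(\hat\rho_x,\hat\rho_z,\gamma_0)$.
\end{theorem}

\begin{remark}[Comparison with the original bound]
Theorem 4.1 of \cite{ZHSX} is the displayed bound for finite $\Omega$, with
\[
\gamma=\frac{\lambda_{\max}(H)}{\Lambda_{\min}}+\frac1{\sigma_{\min}^2(A)}
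\]
in place of $\gamma_0$. It follows from Theorem \ref{thm:main} because $\Lambda_{\min}\leq1$.

The ratio $\gamma/\gamma_0$ is unbounded. For $0<\delta<1$, let $A$ have the rows $(1,0)$, $(0,\delta)$, $(0,1)$. Let $S$ select either the first two rows or the third, each with probability $\frac12$. Then $H=\frac12I$, $\sigma_{\min}(A)=1$, and $\Lambda_{\min}=\delta^2$. Hence $\gamma=1+1/(2\delta^2)$, whereas $\gamma_0=\frac32$.
\end{remark}

\begin{remark}[The term $1/\sigma_{\min}^2(A)$ is needed]
Take $A=\operatorname{diag}(1,\delta)$ with $0<\delta<1$, $b=x^0=0$, and $z^0=(0,1)^\top$. Let $S=I$, and let $T$ be a uniformly chosen coordinate vector. Then $\hat\rho_z=\frac12$ and $\gamma_0=1+\delta^{-2}$. The iterate $x^1$ equals $0$ or $(0,-1/\delta)^\top$ with equal probability. For $k=1$ the two sides of \eqref{eq:sum} are thus $\frac12\delta^{-2}$ and $\frac12(1+\delta^{-2})$. Letting $\delta\to0$ shows that the coefficient of $1/\sigma_{\min}^2(A)$ in that bound cannot be lowered in general.
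\end{remark}

\section{Concluding remarks}
\label{sec:end}

We have shown that the convergence of the adaptive HBM method follows from one property: each update is an orthogonal projection whose range contains the current stochastic gradient. Once Lemma \ref{lem:proj} is known, the momentum direction plays no further role. The same bound therefore holds for projections onto any larger search spaces inside $\Range(A)$ and $\Range(A^\top)$ that are built from the samples drawn so far. For the same reason, our argument, like that of \cite{ZHSX}, does not show that momentum improves the convergence factor.

\begin{thebibliography}{99}

\bibitem{BLXLW} W. Bao, J. Li, L. Xing, W. Li, and J. Wang, \emph{On convergence of residual-based extended randomized Kaczmarz methods for matrix equations}, arXiv:2604.05726, 2026.

\bibitem{DXYY} Z. Dong, A. Xiao, G. Yin, and J. Yin, \emph{Adaptive randomized extended Bregman-Kaczmarz method for combined optimization problems}, arXiv:2601.11157, 2026.

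\bibitem{Du} K. Du, \emph{Refined upper bounds for the convergence of the randomized extended Kaczmarz and Gauss-Seidel algorithms}, arXiv:1801.03250, 2018.

\bibitem{DSS} K. Du, W.-T. Si, and X.-H. Sun, \emph{Randomized extended average block Kaczmarz for solving least squares}, SIAM J. Sci. Comput. \textbf{42} (2020), A3541--A3559.

\bibitem{LW} D. A. Lorenz and M. Winkler, \emph{Minimal error momentum Bregman-Kaczmarz}, arXiv:2307.15435, 2023.

\bibitem{Necoara} I. Necoara, \emph{Faster randomized block Kaczmarz algorithms}, SIAM J. Matrix Anal. Appl. \textbf{40} (2019), 1425--1452.

\bibitem{Polyak} B. T. Polyak, \emph{Some methods of speeding up the convergence of iteration methods}, USSR Comput. Math. Math. Phys. \textbf{4} (1964), no. 5, 1--17.

\bibitem{SLTW} F. Sch\"opfer, D. A. Lorenz, L. Tondji, and M. Winkler, \emph{Extended randomized Kaczmarz method for sparse least squares and impulsive noise problems}, arXiv:2201.08620, 2022.

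\bibitem{SV} T. Strohmer and R. Vershynin, \emph{A randomized Kaczmarz algorithm with exponential convergence}, J. Fourier Anal. Appl. \textbf{15} (2009), 262--278.

\bibitem{SHX} Y. Sun, D. Han, and J. Xie, \emph{Connecting randomized iterative methods with Krylov subspaces}, arXiv:2505.20602, 2025.

\bibitem{WLWZ} N.-C. Wu, C. Liu, Y. Wang, and Q. Zuo, \emph{On the extended randomized multiple row method for solving linear least-squares problems}, arXiv:2210.03478, 2022.

\bibitem{XLN} M.-L. Xiao, T. Li, and D. Needell, \emph{RPLSS: A randomized projected linear systems solver}, arXiv:2607.06917, 2026.

\bibitem{ASHBM} Y. Zeng, D. Han, Y. Su, and J. Xie, \emph{On adaptive stochastic heavy ball momentum for solving linear systems}, arXiv:2305.05482, 2023.

\bibitem{ZHSX} Y. Zeng, D. Han, Y. Su, and J. Xie, \emph{On adaptive stochastic extended iterative methods for solving least squares}, arXiv:2405.19044, 2024.

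\bibitem{ZF} A. Zouzias and N. M. Freris, \emph{Randomized extended Kaczmarz for solving least squares}, SIAM J. Matrix Anal. Appl. \textbf{34} (2013), 773--793.

\end{thebibliography}

\section{Appendix. Proof of the main results}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{lemma}\label{lem:key}
Let $B$ be symmetric with $0\preceq B\preceq I$, let $e,w$ be vectors, and let $P$ be an orthogonal projector whose range contains $B(e-w)$. Then
\[
\|e-P(e-w)\|^2\leq\|e\|^2-\|e\|_B^2+\|w\|_B^2+\|w\|^2 .
\]
\end{lemma}

\begin{proof}
Put $v:=e-w$. Since $(I-P)Bv=0$, we have $e-Pv=(I-P)(e-Bv)+Pw$, and so
\begin{equation}\label{eq:split}
\|e-Pv\|^2=\|(I-P)(e-Bv)\|^2+\|Pw\|^2\leq\|e-Bv\|^2+\|w\|^2 .
\end{equation}
Since $B^2\preceq B$ and $e-v=w$,
\begin{equation}\label{eq:fixed}
\|e-Bv\|^2\leq\|e\|^2-2\langle e,Bv\rangle+\|v\|_B^2=\|e\|^2-\|e\|_B^2+\|w\|_B^2 .
\end{equation}
Substituting \eqref{eq:fixed} into \eqref{eq:split} proves the lemma.
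\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:grad}, $\ov B_kr^k$ is a multiple of $p^k$ and $B_k(e^k-w^{k+1})$ is a multiple of $q^k$. (If $AT_k=0$ or $A^\top S_k=0$, the vector in question is zero.) By Lemma \ref{lem:proj}, we may thus apply Lemma \ref{lem:key} with $(B,P,e,w)$ equal to $(\ov B_k,\ov P_k,r^k,0)$ and to $(B_k,P_k,e^k,w^{k+1})$. This gives \eqref{eq:onez} and \eqref{eq:onex} with $\ov c=c=d=d'=1$, and Lemma \ref{lem:rate} gives the theorem.
\end{proof}

\subsection{Proof of Theorem \ref{thm:step}}

\begin{proof}
Write $e=e^k$, $w=w^{k+1}$, $B=B_k$, $v=e-w$, and $\theta=2-\zeta$. Let $\tau:=\|v\|_B^2/\|Bv\|^2$ if $Bv\neq0$, and $\tau:=1$ otherwise. Then $\tau\geq1$ because $B^2\preceq B$. The vector $g:=\tau Bv$ satisfies $\|g\|^2=\tau\|v\|_B^2=\langle v,g\rangle$. By \eqref{eq:grad} and \eqref{eq:alg1}, $e^{k+1}=e-\theta g$. Hence $\|e^{k+1}\|^2=\|e\|^2+\tau N$, where
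\begin{equation}\label{eq:N}
N:=\theta^2\|v\|_B^2-2\theta\langle e,Bv\rangle
=\theta\bigl(-\zeta\|e\|_B^2+2(\zeta-1)\langle e,Bw\rangle+\theta\|w\|_B^2\bigr).
\end{equation}
The same computation applies to the $z$-update, with $(r^k,0,\ov B_k,\eta)$ in place of $(e,w,B,\zeta)$. As $\tau\geq1$, it gives \eqref{eq:onez} with $\ov c=\eta(2-\eta)\in(0,1]$.

For the $x$-update, the inequality $2|\langle e,Bw\rangle|\leq\epsilon\|e\|_B^2+\epsilon^{-1}\|w\|_B^2$ turns \eqref{eq:N} into
\[
N\leq-c_{\zeta,\epsilon}\|e\|_B^2+d_{\zeta,\epsilon}\|w\|_B^2,
\]
where $0<c_{\zeta,\epsilon}\leq\zeta(2-\zeta)\leq1$ and $d_{\zeta,\epsilon}>0$.

(i) From $B^2\succeq\Lambda_{\min}B$ we get $1\leq\tau\leq1/\Lambda_{\min}$. So \eqref{eq:onex} holds with $(c,d,d')=(c_{\zeta,\epsilon},\,d_{\zeta,\epsilon}/\Lambda_{\min},\,0)$.

(ii) Since $\langle e,g\rangle=\|g\|^2+\langle w,g\rangle$, completing the square gives
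\[
\tau N=-\theta\bigl(\zeta\|g\|^2+2\langle w,g\rangle\bigr)\leq\frac{\theta}{\zeta}\|w\|^2 .
\]
Therefore $\tau N=N+(1-\tau^{-1})\tau N\leq N+(\theta/\zeta)\|w\|^2$. So \eqref{eq:onex} holds with $(c,d,d')=(c_{\zeta,\epsilon},\,d_{\zeta,\epsilon},\,\theta/\zeta)$.

In both cases the claim follows from Lemma \ref{lem:rate}.
\end{proof}

\end{document}
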